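\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Hd}{H_{\rm div}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{The Optimal Exponent for Neural Network Approximation\\ of the Flux in Elliptic Interface Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid iterative deep Ritz method of Hu, Jin, Wang and Xu approximates the flux of an elliptic interface problem in $\Hd$ by a neural network with a level-set input. In this work, we determine the best worst-case rate for this task, for tanh networks of width $W$, bounded depth and polynomially bounded parameters. In dimension $d\ge3$, for uniformly Lipschitz interfaces and piecewise $C^{3/2+r}$ solutions with $r>\frac12$, the optimal exponent of $W^{-1}$ is $\min\{\frac{2r-1}{d},\frac1{d-2}\}$. Networks without a level-set input come arbitrarily close to it. A smooth nondegenerate level-set input does not improve it if only the $C^1$ norm of that input is controlled, and the obstruction $\frac{1}{d-2}$ occurs already for the solution $u=x_1$. In contrast, if the input is built from the signed distance, the exponent grows without bound with $r$. The upper bound rests on the invariance of the interface under the gradient flow of the flux jump.
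\end{abstract}

\section{Introduction}

In models of heat conduction or flow through a composite medium, the flux is often the quantity of interest. It is also harder to approximate than the potential, since its tangential component jumps across material interfaces.

Let $\Omega\subset\R^d$ be divided by an interface $\Gamma$ between two materials $\Omega_1$ and $\Omega_2$, and let $a=a_k>0$ in $\Omega_k$, with $a_1\neq a_2$. We consider the problem
\begin{equation}\label{eqn:problem}
\left\{\begin{aligned}
-\nabla\cdot(a\nabla u)+cu&=f,&&\text{in }\Omega,\\
[u]=0,\quad [a\nabla u\cdot\mathbf n]&=0,&&\text{on }\Gamma,\\
u&=g,&&\text{on }\partial\Omega,
\end{aligned}\right.
\end{equation}
with $0\le c\in L^\infty(\Omega)$ and $f\in L^2(\Omega)$. The flux $\bp=a\nabla u$ belongs to $\Hd(\Omega)$, which is normed by $\|\bp\|_{\Hd}^2=\|\bp\|_{L^2}^2+\|\nabla\cdot\bp\|_{L^2}^2$.

Several neural solvers for interface problems give the neural network (NN) a level-set function $\phi$ of $\Gamma$ as an additional input \cite{Lai,Tseng}. The hybrid iterative deep Ritz method (H-IDRM) of Hu, Jin, Wang and Xu \cite{HJWX} uses such level-set neural networks (LSNNs) for both $u$ and $\bp$. For a Lipschitz interface, a piecewise $H^{3/2+r}$ solution and a smooth nondegenerate $\phi$, \cite[Theorem 3.2]{HJWX} gives an approximation rate for $u$ in terms of the width $W$. Its exponent is less than $\frac1{d+1}$, and its constant involves $\phi$ through $\|\phi\|_{C^1}$. The analysis of the method also needs a rate for $\bp$ in $\Hd$. The authors remark that a similar estimate holds, without stating one. We ask how good such an estimate can be.

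The closest sharp results concern $L^2$ approximation of piecewise smooth functions with unconstrained jumps, and are due to Petersen and Voigtlaender \cite{PV}; see also \cite{IF}. For Lipschitz interfaces and about $W^2$ weights of logarithmic bit length, the optimal error there is of order $W^{-1/(d-1)}$, up to logarithms. These results neither control the divergence nor use the transmission conditions. In $\Hd$, Longo et al.\ \cite{Longo} emulate conforming finite elements by NNs. Zhang \cite{Zhang} builds conforming classes with tangential jumps, from the distance to a prescribed interface or from a learned level set, and in the first case reduces best approximation to that of smooth functions. The numerical difficulty of tangential flux jumps is documented in \cite{Duque}. We are not aware of earlier matching upper and lower bounds for the flux.

In this work, we give such bounds for $d\geq3$, uniformly Lipschitz interfaces and piecewise $C^{3/2+r}$ solutions with $r>\frac12$. The networks have bounded depth and polynomially bounded parameters. Let
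\begin{equation}\label{eqn:kappa}
\kappa=\min\Big\{\frac{2r-1}{d},\frac1{d-2}\Big\}.
\end{equation}
First, LSNNs admit no exponent larger than $\kappa$ that is uniform over smooth nondegenerate $\phi$ bounded in $C^1$ (Theorem \ref{thm:lower}). Second, every exponent below $\kappa$ is attained by networks that do not use $\phi$ at all (Theorem \ref{thm:upper}). So for large $r$ the transmission conditions replace $d-1$ by $d-2$ in the rate of \cite{PV}, even though the norm is stronger. For $d=3$ and $r\ge2$ the optimal exponent is $1$, against $\frac12$ for unconstrained jumps and less than $\frac14$ in \cite[Theorem 3.2]{HJWX}. Third, the saturation disappears if $\phi$ is the signed distance (Theorem \ref{thm:distance}). This input improves the exponent exactly when $r>\frac{d-1}{d-2}$.

The main step is the upper bound. The jump of the flux is a gradient field tangent to $\Gamma$, so $\Gamma$ is a union of its orbits. It should therefore be enough to store $(d-2)$-dimensional cross-sections of $\Gamma$. The difficulty is that the field can be arbitrarily small on a large part of $\Gamma$, where orbits take a long time to reach a cross-section. We show that such a part either contributes little to the flux or has an unstable direction, along which a slightly perturbed point escapes in logarithmic time. The idea of composing a network with a characteristic flow appears in \cite{LP}, where the flow acts for a bounded time on prescribed initial data.

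Section \ref{sec:main} states the results. Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds, and the elementary network constructions are collected in the appendix. We write $x=(x',x_d)$ with $x'\in\R^{d-1}$, and $|\cdot|$ for the Euclidean norm and its operator norm. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on the fixed parameters $d,r,M,a_1,a_2,K,\nu$ introduced below.

\section{Approximation rates for the flux}\label{sec:main}

\subsection{Problem class and network classes}

Let $d\ge3$, $\Omega=(-1,1)^d$, $\Omega'=(-2,2)^d$ and $M\ge1$. For $s>0$, the space $C^s$ consists of the functions whose derivatives of order less than $s$ are bounded, and whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s+1-\lceil s\rceil$.

\begin{Assumption}\label{assump}
{\rm(i)} The set $\Omega_1\subset\R^d$ is open, $\Gamma=\partial\Omega_1\ne\emptyset$ and $\Omega_2=\R^d\setminus\overline\Omega_1$. In each ball $B(x,1/M)$ with $x\in\Gamma$, the set $\Omega_1$ coincides, after a rigid motion, with the region below the graph of an $M$-Lipschitz function.

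{\rm(ii)} We have $u=u_k$ in $\Omega_k$, where $\|u_k\|_{C^{3/2+r}(\R^d)}\le M$, and the two jump conditions in \eqref{eqn:problem} hold on $\Gamma\cap\Omega'$.
\end{Assumption}

The larger cube $\Omega'$ only matters if $\Gamma$ is not contained in $\Omega$. We denote by $\mathcal P_r$ the set of fluxes $\bp=a\nabla u\in\Hd(\Omega)$ that arise under Assumption \ref{assump}, each taken together with its interface. In each case $u$ solves \eqref{eqn:problem} for suitable $f$ and $g$.

Let $\mathcal N(W;K)$ be the class of fully connected tanh networks $\R^d\to\R^d$ with depth at most $K$, width at most $W$ and parameters bounded by $W^K$. A level-set function is a Lipschitz function $\phi$ that is positive in $\Omega_1$ and negative in $\Omega_2$. Following \cite{HJWX}, the LSNN class $\mathcal N_\phi(W;K)$ consists of the fields
\[
x\mapsto\tilde\bq\big(x,t(x)\big),\qquad t(x)=(1+e^{\alpha\phi(x)})^{-1},\qquad 0<\alpha\le W^K,
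\]
where $\tilde\bq:\R^{d+1}\to\R^d$ is a tanh network with the same bounds. Thus $\mathcal N(W;K)\subset\mathcal N_\phi(W;K)$. The depth, weights and steepness $\alpha$ used in \cite[Theorem 3.2]{HJWX} obey such bounds. For a class $\mathcal N$, put
\[
E(\bp,\mathcal N)=\inf_{\bq\in\mathcal N}\|\bp-\bq\|_{\Hd(\Omega)}.
\]

\subsection{Main results}

\begin{Theorem}\label{thm:lower}
Let $r>0$ and $K\ge1$, and let $M$ be large enough in terms of $d$ and $r$. The following hold for all large $W$.

{\rm(i)} There is $\bp\in\mathcal P_r$, with level-set function $\phi=-x_d$, such that
\[
E(\bp,\mathcal N_\phi(W;K))\gtrsim (W^2\log W)^{-\frac1d\max\{r-\frac12,0\}}.
\]

{\rm(ii)} There is $\bp\in\mathcal P_r$, with solution $u=x_1$ in $\Omega$ and a level-set function $\phi\in C^\infty(\R^d)$ satisfying $|\nabla\phi|\le M$ and $\partial_d\phi\le-\frac34$, such that
\[
E(\bp,\mathcal N_\phi(W;K))\gtrsim W^{-\frac1{d-2}}(\log W)^{-\frac32}.
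\]
\end{Theorem}

\begin{Theorem}\label{thm:upper}
Let $r>\frac12$ and $\nu>0$, and let $\kappa$ be given by \eqref{eqn:kappa}. There is $K=K(d,r,M,a_1,a_2,\nu)$ such that, for all large $W$,
\[
\sup_{\bp\in\mathcal P_r}E(\bp,\mathcal N(W;K))\lesssim W^{-\kappa+\nu}.
\]
\end{Theorem}

\begin{Theorem}\label{thm:distance}
Let $r>\frac12$ and $\nu>0$. For each $\bp\in\mathcal P_r$, let $\phi$ be the signed distance to its interface. There is $K=K(d,r,M,a_1,a_2,\nu)$ such that, for all large $W$,
\[
\sup_{\bp\in\mathcal P_r}E(\bp,\mathcal N_\phi(W;K))\lesssim W^{-\kappa_*+\nu},\qquad \kappa_*=\min\Big\{\frac{2r-1}d,\frac{2r+1}{2d-2}\Big\}.
\]
\end{Theorem}

If $r>\frac{d-1}{d-2}$, then $\kappa_*>\kappa=\frac1{d-2}$. If $r\le\frac{d-1}{d-2}$, then $\kappa_*=\kappa=\frac{2r-1}d$, and this is optimal for the signed distance too, by Theorem \ref{thm:lower}(i).

\begin{Remark}
The level-set functions in Theorem \ref{thm:lower} satisfy \cite[Assumption 3.1]{HJWX} with uniform constants. In (ii) the interface depends on $W$, but the solution does not. Hence a flux estimate that is uniform over $\phi$ bounded in $C^1$ cannot have an exponent above $\frac1{d-2}$, however its constant depends on $u$. By (i), there is no uniform convergence at all for $r\le\frac12$. These are worst-case statements: one fixed smooth interface may allow a better asymptotic rate.
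\end{Remark}

\begin{Remark}\label{rem:sobolev}
Replace $C^{3/2+r}$ by $H^{3/2+r}$ in Assumption \ref{assump}, as in \cite{HJWX}. Theorem \ref{thm:lower} remains true for all $r>0$, since its examples are also bounded in this norm. Moreover, $H^{3/2+r}\subset C^{3/2+r'}$ for $r'<r-\frac d2$. So the optimal exponent for the Sobolev class is $\frac1{d-2}$ whenever $r>\frac d2+\frac{d-1}{d-2}$. For smaller $r>\frac12$ we do not prove a matching upper bound in the Sobolev class.
\end{Remark}

\section{Lower bounds}\label{sec:lower}

In this section, we prove Theorem \ref{thm:lower}. Write an LSNN as $N(x,\phi(x))$, with $N(x,z)=\tilde\bq(x,(1+e^{\alpha z})^{-1})$. The function $N$ has $O(W^2)$ parameters. Since the depth is bounded, the chain rule shows that the norm of $N$ in $C^1(\overline\Omega\times[-3,3])$ is at most $W^C$, and that $N$ is a $W^C$-Lipschitz function of its parameters in this norm. Rounding the parameters gives a finite set $\mathcal M$ of such functions that is $W^{-r-2}$-dense in $C^1$ and satisfies
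\begin{equation}\label{eqn:net}
\log|\mathcal M|\lesssim W^2\log W.
\end{equation}
Our level-set functions satisfy $|\phi|\le3$ and $|\nabla\phi|\le M$ in $\Omega$. Hence it suffices to prove the bounds for $N\in\mathcal M$.

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
This is the usual packing argument. Let $\sigma=\max\{\frac32+r,2\}$ and $0\ne\psi\in C_c^\infty((0,1)^d)$. Tile $(-1,0)^d\subset\Omega_1$ by cubes $\rho(k+(0,1)^d)$, and set
\[
u_1=u_2=\rho^{\sigma}\sum_k\omega_k\psi(x/\rho-k),\qquad\omega_k\in\{0,1\}.
\]
These functions vanish near $\Gamma$, and by interpolation they are bounded in $C^\sigma$ and in $H^\sigma$. By the Varshamov--Gilbert bound, there are $\exp(\rho^{-d}/C)$ patterns $\omega$, any two of which differ in a fixed fraction of their entries. The divergences of the corresponding fluxes are at mutual $L^2$ distances $\gtrsim\rho^{\sigma-2}$. By \eqref{eqn:net}, we can choose $\rho^{-d}\asymp W^2\log W$ so that there are more than $|\mathcal M|$ patterns. Then one of the fluxes is at distance $\gtrsim\rho^{\sigma-2}$ from $N(\cdot,\phi)$ for every $N\in\mathcal M$.
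\end{proof}

Counting does not suffice for (ii), because one LSNN can read many interfaces from $\phi$. We make this costly by adding a fast oscillation to $\phi$ in the direction of the flux. Step 3 below is a second moment argument of the kind used to bound Favard length from below \cite{Mattila}.

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
\noindent{\it Step 1. Random interfaces.}
Write $x=(x_1,x'',x_d)$, and tile $(0,1)^{d-2}$ by $m=\rho^{2-d}$ cubes $C_k$ of side $\rho$. Let $C_k'$ be the concentric cube of half the side. Choose $\psi_k\in C_c^\infty(C_k)$ with $0\le\psi_k\le1$, $\psi_k=1$ on $C_k'$ and $|\nabla\psi_k|\le C(d)/\rho$. Let $(b_k,\lambda_k)$ be independent and uniformly distributed in $[-\rho,\rho]\times[1,2]$, and put
\[
h(x'')=\sum_kb_k\psi_k(x''),\qquad\Omega_1=\{x_d<h(x'')\}.
\]
Let $u_1=u_2$ be a fixed function in $C_c^\infty(\R^d)$ that equals $x_1$ on $\Omega'$. The vector $\mathbf e_1$ is tangent to $\Gamma$, so the jump conditions hold and $\bp=a\mathbf e_1\in\mathcal P_r$.

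Fix an odd smooth function $\zeta$ with $0\le\zeta'\le1$, $\zeta(z)=z$ on $[-2,2]$ and $\zeta=3$ on $[4,\infty)$. For small $\tau>0$ define
\[
\phi_0=h-x_d+\rho\,\zeta\Big(\frac{h-x_d}\rho\Big)\sum_k(\lambda_k-1)\psi_k,\qquad
\phi=\phi_0+\frac\tau4\sin\Big(\frac{x_1}\tau\Big)\zeta\Big(\frac{\phi_0}\tau\Big).
\]
Then $\phi$ is smooth and vanishes on $\Gamma$, with $\partial_d\phi\le-\frac34$ and $|\nabla\phi|\le C(d)$.

\medskip\noindent{\it Step 2. The limit $\tau\to0$.}
We have $\phi\to\phi_0$ uniformly and $\nabla\phi=\nabla\phi_0+\frac34\operatorname{sign}(\phi_0)\cos(x_1/\tau)\mathbf e_1+o(1)$ in $L^2(\Omega)$. By the chain rule and the Riemann--Lebesgue lemma,
\[
\lim_{\tau\to0}\|N(\cdot,\phi)-\bp\|_{\Hd}^2=\|N(\cdot,\phi_0)-\bp\|^2_{\Hd}+\tfrac9{32}\|(\partial_zN_1)(\cdot,\phi_0)\|_{L^2}^2,
\]
where $N_1$ is the first component of $N$. With $F=(N_1-a_2)/(a_1-a_2)$, the limit is at least a constant times
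\[
\mathcal E(N)=\int_\Omega|F(x,\phi_0)-\chi_{\{\phi_0>0\}}|^2+|(\partial_zF)(x,\phi_0)|^2\,dx .
\]

\noindent{\it Step 3. One network and one cell.}
Fix $N\in\mathcal M$. Let $I=[-\frac\rho2,\frac\rho2]$ and
\[
\Psi_0(x,z)=8\rho^{-1}|F(x,z)-\chi_{\{z>0\}}|+2|\partial_zF(x,z)|.
\]
If $\int_I|\partial_zF|\,dz<\frac12$, then $|F-\chi_{\{z>0\}}|\ge\frac14$ on one half of $I$. Hence $\int_I\Psi_0\,dz\ge1$ for every $x$. Put $\Psi=\chi_I(z)\Psi_0/\int_I\Psi_0\,dz$. We will choose $\rho\ge W^{-3}$, so that $\Psi\le\Psi_0\le W^C$ and $\int\Psi\,dz=1$.

On $T_k=(0,1)\times C_k'\times I$ we have $\phi_0=\lambda_k(b_k-x_d)$. Consider
\[
Z_k=\frac\rho{|T_k|}\int_{T_k}\Psi(x,\phi_0(x))\,dx .
\]
For $x\in T_k$, the density of the random variable $\phi_0(x)$ is at most $\frac1{2\rho}$, and it is at least $\frac1{4\rho}$ on $I$. Thus $\mathbb EZ_k\ge\frac14$. For $x,\tilde x\in T_k$ with $x_d\neq\tilde x_d$, the map $(b_k,\lambda_k)\mapsto(\phi_0(x),\phi_0(\tilde x))$ is injective, with Jacobian $\lambda_k|x_d-\tilde x_d|$. Therefore
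\[
\mathbb E\big[\Psi(x,\phi_0(x))\Psi(\tilde x,\phi_0(\tilde x))\big]\le\frac1{2\rho}\min\big\{|x_d-\tilde x_d|^{-1},W^C\big\},
\]
and integration gives $\mathbb EZ_k^2\lesssim\log W$. By the Paley--Zygmund inequality, $\mathbb P(Z_k\ge\frac18)\gtrsim1/\log W$. On this event, $\Psi\le\Psi_0$ and the Cauchy--Schwarz inequality show that $T_k$ contributes $\gtrsim|T_k|\asymp\rho^{d-1}$ to $\mathcal E(N)$.

\medskip\noindent{\it Step 4. All networks.}
The variables $Z_k$ are independent. By the Chernoff bound, $\mathcal E(N)\gtrsim m\rho^{d-1}/\log W=\rho/\log W$ outside an event of probability at most $\exp(-m/(C\log W))$. By \eqref{eqn:net}, we can choose $m\asymp(W\log W)^2$ so that, for some realization, this bound holds for all $N\in\mathcal M$. Since $\mathcal M$ is finite, Step 2 then provides one $\tau>0$ such that $\|N(\cdot,\phi)-\bp\|^2_{\Hd}\gtrsim\rho/\log W$ for all $N\in\mathcal M$. The assertion follows from $\rho\asymp(W\log W)^{-2/(d-2)}$.
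\end{proof}

\section{Upper bounds}\label{sec:upper}

Put $s=r+\frac12>1$, $\gamma=\min\{s-1,1\}$ and $\theta=1/\kappa$. Then
\begin{equation}\label{eqn:theta}
\theta\ge d-2,\qquad 2(s-1)\theta\ge d,\qquad\gamma\theta\ge1,\qquad(1+\gamma)\theta\ge d-1,
\end{equation}
where the last two inequalities follow from the first two. With $\chi=\chi_{\Omega_1}$, we write
\[
\bp=a_2\nabla u_2+\chi\bJ,\qquad\bJ=\nabla(a_1u_1-a_2u_2).
\]
The field $\bJ$ is bounded in $C^s$, and $D\bJ$ is symmetric. Since $\bJ\cdot\mathbf n=0$ on $\Gamma\cap\Omega'$, we have $\nabla\cdot(\chi\bJ)=\chi\nabla\cdot\bJ$ in $\Omega'$.

Fix $\nu\in(0,\frac1{100})$ and let $n$ be large. We construct a network of width $\lesssim n^{\theta/2+O(\nu)}$ with error $\lesssim n^{-1/2}\log n$. The constant in an exponent $O(\nu)$ depends only on $d$ and $r$. All other constants may depend on $\nu$.

\subsection{Network operations and tangent flows}

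We first work with the activation $z_+^2=\max\{z,0\}^2$. A function is called \emph{realizable} on a set $X$ if it agrees on $X$ with such a network of depth $\lesssim1$, width $\lesssim n^{\theta/2+O(\nu)}$ and parameters at most $n^C$.

Let $S(z)=2z_+^2-4(z-\frac12)_+^2+2(z-1)_+^2$. This $C^1$ function increases from $0$ to $1$ on $[0,1]$ and is constant on either side. Let $\beta$ be the centered tensor product cubic B-spline on $\R^e$, for any fixed $e$. It is nonnegative, of class $C^2$, positive exactly on $(-2,2)^e$, and $\sum_{z\in\Z^e}\beta(y-z)L(z)=L(y)$ for affine $L$. The next lemma is proved in Appendix \ref{app}.

\begin{Lemma}\label{lem:net}
The following hold for any $\theta>0$.
\begin{itemize}
\item[\rm(i)] The functions $S$ and $\beta$ are realizable. So are sums, products and compositions of boundedly many realizable functions, and sums of $O(n^\nu)$ of them. In a product, the second factor needs to be realizable only where the first is nonzero.
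\item[\rm(ii)] (Tables.) A function on $\Z^e\cap[-n^C,n^C]^e$ that is bounded by $n^C$ and has $\lesssim n^{\theta+O(\nu)}$ nonzero values is realizable.
\item[\rm(iii)] Let $Y:X\to[-n^C,n^C]^e$ be realizable, and let $F$ be realizable on $\{(x,z)\in X\times\Z^e:\beta(Y(x)-z)\ne0\}$. Then $\sum_z\beta(Y(x)-z)F(x,z)$ is realizable on $X$.
\item[\rm(iv)] A realizable function on an open set $X\subset[-2,2]^e$ is within $1/n$, together with its gradient, of a tanh network with bounds of the same form.
\end{itemize}
Apart from the sums of $O(n^\nu)$ terms, the operations in {\rm(i)}, {\rm(iii)} and {\rm(iv)} change the width bound only by a constant factor.
\end{Lemma}

For $F\in C^s$, let $P_xF$ be its Taylor polynomial of degree $\lceil s\rceil-1$ at $x$. Set $\mathcal T_\rho F=\sum_z\beta(\cdot/\rho-z)P_{\rho z}F$. Taylor's theorem gives
\begin{equation}\label{eqn:taylor}
|\mathcal T_\rho F-F|+\rho|D(\mathcal T_\rho F-F)|\lesssim\rho^s\|F\|_{C^s}.
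\end{equation}
On a set of diameter $\ell$, the function $\mathcal T_\rho F$ needs $\lesssim1+(\ell/\rho)^d$ table entries.

\begin{Lemma}\label{lem:flow}
Let $\bv$ be a $C^1$ field with flow $\Phi_t$ on an open ball $B$. Suppose that $\Gamma$ is a Lipschitz graph in $B$ and that $\bv\cdot\mathbf n=0$ a.e.\ on $\Gamma\cap B$. Then each orbit in $B$ either lies in $\Gamma$ or does not meet it. If $w\cdot(D\bv)w\ge-L|w|^2$ in $B$ for all $w$, then $e^{Lt}\dist(\Phi_ty,\Gamma)$ is nondecreasing as long as $\Phi_ty$ is closer to $\Gamma$ than to $\partial B$.
\end{Lemma}

\begin{proof}
Let $\Gamma=\{y_d=h(y')\}$ in $B$, and put $\varphi_\rho(y)=(\omega_\rho*h)(y')-y_d$ for a standard mollifier $\omega_\rho$. Near a point of $\Gamma$, tangency gives
\[
\bv(y)\cdot\nabla\varphi_\rho(y)=\int\omega_\rho(y'-z)\big(\bv(y)-\bv(z,h(z))\big)\cdot(\nabla h(z),-1)\,dz=O(|\varphi_\rho(y)|+\rho).
\]
By Gronwall's inequality and $\rho\to0$, the set of times at which an orbit lies in $\Gamma$ is open. It is also closed, which proves the first assertion. Next let $\bar y\in\Gamma$ be nearest to $\Phi_ty$. For small $t'>0$ we have $\Phi_{-t'}\bar y\in\Gamma$, so that
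\[
\dist(\Phi_{t-t'}y,\Gamma)\le|\Phi_{t-t'}y-\Phi_{-t'}\bar y|\le e^{Lt'}\dist(\Phi_ty,\Gamma).
\]
The second assertion follows, since the distance is locally Lipschitz in $t$.
\end{proof}

\subsection{An adaptive partition of unity}\label{subsec:partition}

A \emph{node} $Q=(j,k)\in\mathbb N\times\Z^d$ has the spline $\beta_Q(x)=\beta(2^jx-k)$ and the scale $\ell=\ell_Q=6\sqrt d\,2^{-j}$. It is \emph{near} if some point $x_Q\in\Gamma$ lies within $\ell/3$ of $\supp\beta_Q$, and \emph{far} otherwise. For a near node we fix such a point, so that $\supp\beta_Q\subset\overline B(x_Q,\ell)$, and set
\[
B_Q=B(x_Q,10M\ell),\qquad m_Q=|D\bJ(x_Q)|,\qquad\mu_Q=\ell^\gamma+m_Q+\ell^{-1}|\bJ(x_Q)|.
\]
On $B_Q$ we have $|D\bJ-D\bJ(x_Q)|\le C_0\ell^\gamma$, and hence $|D\bJ|+\ell^{-1}|\bJ|\lesssim\mu_Q$. A node is \emph{terminal} if it is far, or if it is near and of one of the following types, tested in this order.
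\begin{itemize}
\item \emph{Negligible}: $n\ell\mu_Q^2\le1$.
\item \emph{Regular}: $|\bJ(x_Q)|\ge C_1\ell(\ell^\gamma+m_Q)$. We fix $C_1$ so large that this implies $|\bJ|\ge\frac12|\bJ(x_Q)|\gtrsim\ell\mu_Q$ on $B_Q$.
\item \emph{Hyperbolic}: $\nu m_Q\ge2C_0\ell^\gamma$, and all eigenvalues of $D\bJ(x_Q)$ but one have modulus at most $\nu m_Q/2$. Since the node is not regular, $\mu_Q\asymp m_Q$.
\end{itemize}

We start from the nodes of a level $j_0$ whose supports meet $\Omega$. The constant $j_0$ is so large that all balls $B_Q$ that occur lie in $\Omega'$ and have radius at most $1/M$. Level by level, we replace each nonterminal $\beta_Q$ by its $5^d$ children, using the two-scale relation $\beta(z)=\frac18\sum_{|i|\le2}\binom4{i+2}\beta(2z-i)$ in each variable. From now on we consider only nodes generated in this way.

A nonterminal node satisfies $\mu_Q\lesssim\ell^\gamma+m_Q\lesssim1$, and therefore $\ell\gtrsim1/n$. So the process stops after $O(\log n)$ levels. As for hierarchical splines \cite{Vuong}, it yields
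\begin{equation}\label{eqn:pou}
\sum_{Q\text{ terminal}}w_Q\beta_Q=1\quad\text{in }\Omega,\qquad 0\le w_Q\le1.
\end{equation}
Each level has $\lesssim\ell^{1-d}$ near nodes. A near child $Q'$ of $Q$ has $x_{Q'}\in B_Q$, so $\mu_{Q'}\lesssim\mu_Q$. In particular, $\mu_Q\lesssim1$ for all near nodes.

\begin{Lemma}\label{lem:count}
The number of nodes and the sum $\sum_{Q\text{ near}}(n\ell_Q\mu_Q^2)^\theta$ are both $\lesssim n^\theta\log^2n$.
\end{Lemma}

\begin{proof}
A nonterminal node has $n\ell\mu_Q^2>1$, and all but boundedly many nodes are children of nonterminal ones. It therefore suffices to show that $\sum(\ell\mu_Q^2)^\theta\lesssim\log n$, where the sum runs over the nonterminal nodes of one level.

The nodes with $\nu m_Q<2C_0\ell^\gamma$ have $\mu_Q\lesssim\ell^\gamma$. They contribute $\lesssim\ell^{1-d+(1+2\gamma)\theta}\lesssim1$, by \eqref{eqn:theta}.

Split the other nodes into $O(\log n)$ groups with $m\le m_Q<2m$, and fix one group. Its nodes have $\mu_Q\asymp m$, and $D\bJ(x_Q)$ has two eigenvalues of modulus at least $\nu m/2$. Choose $\rho\asymp m^{1/\gamma}\gtrsim\ell$ such that $D\bJ$ varies by at most $\nu m/4$ on balls of radius $2\rho$. Since the points $x_Q$ lie on $\Gamma$, they are covered by $\lesssim\rho^{1-d}$ balls $B(x_{Q_0},\rho)$ with $Q_0$ in the group.

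Let $\Pi$ be the plane spanned by two leading eigenvectors of $D\bJ(x_{Q_0})$. For $x,\tilde x\in B(x_{Q_0},2\rho)$ with $x-\tilde x\in\Pi$, we have $|\bJ(x)-\bJ(\tilde x)|\ge\nu m|x-\tilde x|/4$. By Fubini's theorem, the part of this ball where $|\bJ|\le C\ell m$ has measure $\lesssim\ell^2\rho^{d-2}$. That part contains the balls $B(x_Q,\min\{\ell,\rho\})$ for all $Q$ in the group with $x_Q\in B(x_{Q_0},\rho)$, and these have bounded overlap. So there are $\lesssim(\rho/\ell)^{d-2}$ such nodes. The whole group has $\lesssim\rho^{-1}\ell^{2-d}$ nodes and contributes $\lesssim\ell^{\theta-(d-2)}m^{2\theta-1/\gamma}\lesssim1$, again by \eqref{eqn:theta}.
\end{proof}

\subsection{Recovering the interface from cross-sections}\label{subsec:local}

Let $Q$ be regular or hyperbolic. Choose an orthogonal matrix $O$ such that, in the coordinates $y=O(x-x_Q)/\ell$, the set $\Omega_1\cap B_Q$ is given by
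\[
\varphi(y):=h(y')-y_d>0,\qquad h(0)=0,\qquad \operatorname{Lip}(h)\le M.
\]
In this subsection and the next, $\Gamma$ denotes the graph of $h$, so that $\dist(y,\Gamma)\asymp|\varphi(y)|$. Let $\tilde\mu=\mu_Q$ if $Q$ is regular, and let $\tilde\mu$ be the eigenvalue of $D\bJ(x_Q)$ of largest modulus if $Q$ is hyperbolic. The field $\bv(y)=O\bJ(x)/(\ell\tilde\mu)$ is bounded in $C^s(B(0,10M))$ and tangent to $\Gamma$. On this ball,
\begin{equation}\label{eqn:types}
|\bv|\gtrsim1\quad\text{(regular)},\qquad |D\bv-\xi\xi^\top|\le\nu\quad\text{(hyperbolic)},
\end{equation}
where $\xi$ is a unit vector. Here we used the symmetry of $D\bJ$. For a regular node we choose $\xi$ arbitrarily. Tangency and continuity also give $|v_d|\le M|\bv'|$ on $\Gamma$.

The accuracy needed at $Q$ is
\[
\varepsilon=\varepsilon_0/(n\ell\mu_Q^2),\qquad\text{so that}\quad n^{-1}\lesssim\varepsilon\le\varepsilon_0,
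\]
where $\varepsilon_0>0$ is a small constant. All nodes are treated by the same formulas. Whatever depends on $Q$, including scalars such as $\varepsilon$ and $1/\varepsilon$, is read from tables whose keys contain $Q$. We will use $\lesssim\varepsilon^{-\theta}n^{O(\nu)}$ entries for each $Q$, which by Lemma \ref{lem:count} is $\lesssim n^{\theta+O(\nu)}$ in total. Thus ``realizable'' below means realizable jointly in $y$ and $Q$.

\begin{Lemma}\label{lem:height}
There is a realizable function $\hat h$ with $|\hat h(y')-h(y')|\le3\varepsilon$ for $|y'|\le2$.
\end{Lemma}

\begin{proof}
We use the parameters
\[
\lambda=n^{-\nu},\qquad\tau=\tfrac\nu4\log n,\qquad I=\lceil10/\nu\rceil,\qquad\eta=\varepsilon n^{-4\nu},\qquad\delta=(\eta n^{-3\nu})^{\frac1{1+\gamma}},\qquad L=2\sqrt dM.
\]
Note that $I\tau\le3\log n$ and $\delta=o(\lambda^2)$.

\medskip\noindent{\it Step 1. Stored data.}
Call the hyperplanes $\{y_i=j\lambda^2\}$, with $i<d$ and $j\in\Z$, \emph{sections}. Let $h_{\rm s}(y')=\sum\beta(y'/\eta-z)h(\eta z)$, where the sum runs over the $z\in\Z^{d-1}$ for which $|\eta z|\le6$ and $\eta z$ is within $2\eta$ of a section. This takes $\lesssim\lambda^{-2}\eta^{2-d}$ entries, and $|h_{\rm s}-h|\lesssim\eta$ on the sections for $|y'|\le5$.

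For $z\in\Z^{d-1}$ with $|\delta z|\le4$, put $y_z=(\delta z,h(\delta z))$ and $B_z=B(y_z,3L\delta)$. Call $z$ \emph{fast} if $|\bv(y_z)|\ge\lambda$, and \emph{slow} otherwise. In each case we define a map $\pi_z$ on $B_z$ that moves points along orbits of $\bv$.

If $z$ is fast, choose $i<d$ with $|v_i(y_z)|\gtrsim|\bv(y_z)|$. On $B(y_z,\lambda^{3/2})$ the field $\bv/v_i$ is bounded, its derivative is $\lesssim\lambda^{-1}$, and the $\gamma$-H\"older seminorm of its derivative is $\lesssim\lambda^{-2}$. Let $\pi_z$ be the projection along this field onto the section $\{y_i=j\lambda^2\}$ nearest to $y_z$. The flow time is $\lesssim\lambda^2$ for $\bv/v_i$, and $\lesssim\lambda$ for $\bv$. The variational equation gives $[D\pi_z]_\gamma\lesssim\lambda^{-2}$.

If $z$ is slow, then $Q$ is hyperbolic and $|D\bv|\le2$. Let $\pi_z=\Phi_\tau$. Up to time $\tau$, orbits from $B_z$ have speed at most $2\lambda e^{2\tau}=2n^{-\nu/2}$, and hence length $o(1)$. The variational equation gives $[D\pi_z]_\gamma\lesssim e^{4\tau}=n^\nu$.

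Let $A_z$ be the affine Taylor polynomial of $\pi_z$ at $y_z$. In both cases
\begin{equation}\label{eqn:affine}
|A_z-\pi_z|\le Cn^{2\nu}\delta^{1+\gamma}\le\eta\quad\text{on }B_z.
\end{equation}
For fast $z$, the map $A_z$ takes its values in a section. We store $h(\delta z)$, $A_z$ and the type of $z$, which takes $\lesssim\delta^{1-d}$ entries. By \eqref{eqn:theta}, both tables have $\lesssim\varepsilon^{-\theta}n^{O(\nu)}$ entries.

\medskip\noindent{\it Step 2. A recursive test for the sign of $\varphi$.}
The odd function $\Sigma(t)=S(t-1)-S(-t-1)$ vanishes on $[-1,1]$ and equals $1$ for $t\ge2$. Put
\[
U(y)=\Sigma\Big(\frac{h_{\rm s}(y')-y_d}\eta\Big),\qquad \sigma_z(y)=\Sigma\Big(\frac{h(\delta z)-y_d}{L\delta}\Big).
\]
Suppose that $\beta(y'/\delta-z)\neq0$. Then $|h(y')-h(\delta z)|\le L\delta$, so $\sigma_z(y)$ is zero or has the sign of $\varphi(y)$. Moreover, $|\sigma_z(y)|<1$ implies $y\in B_z$. Define $V_0=0$ and
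\begin{equation}\label{eqn:vote}
V_{k+1}(y)=\sum_{|\delta z|\le4}\beta(y'/\delta-z)\Big[\sigma_z(y)+\big(1-\sigma_z(y)^2\big)U_{k,z}(A_zy)\Big],
\end{equation}
where $U_{k,z}=U$ for fast $z$ and $U_{k,z}=V_k$ for slow $z$. Since $I$ is a constant, Lemma \ref{lem:net} shows that $V_I$ is realizable for $|y|\le n$.

Let $y^0$ satisfy $|(y^0)'|\le3$ and $|\varphi(y^0)|\ge\varepsilon/2$. Expanding $V_I(y^0)$ by \eqref{eqn:vote} leads to \emph{chains} $y^{j+1}=A_{z_j}y^j$ of at most $I$ steps, where each $z_j$ is slow and $y^j\in B_{z_j}$. Each chain stays within $o(1)$ of $y^0$. By \eqref{eqn:types}, Lemma \ref{lem:flow} applies to each step with the constant $\nu$. Together with \eqref{eqn:affine}, it gives
\[
\dist(y^{j+1},\Gamma)\ge e^{-\nu\tau}\dist(y^j,\Gamma)-\eta,
\]
and $y^{j+1}$ is on the same side of $\Gamma$ as $y^j$ if the right-hand side is positive. By induction, the whole chain lies on the side of $y^0$, and
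\[
\dist(y^j,\Gamma)\ge n^{-3\nu}\dist(y^0,\Gamma)-I\eta\gtrsim n^\nu\eta .
\]
If $z$ is fast and $y^j\in B_z$, we apply Lemma \ref{lem:flow} to $\pm\bv$ for a time $\lesssim\lambda$. With \eqref{eqn:affine}, it shows that $A_zy^j$ is also on this side, at distance $\gtrsim n^\nu\eta$ from $\Gamma$. As this point lies in a section, $U(A_zy^j)=\operatorname{sign}\varphi(y^0)$. Consequently every term in the expansion of $V_I(y^0)$ is zero or has the sign of $\varphi(y^0)$.

\medskip\noindent{\it Step 3. One of two perturbed points escapes.}
The \emph{main chain} of $y^0$ takes as $z_j$ a lattice point nearest to $(y^j)'/\delta$, so that its spline weights are $\gtrsim1$. It \emph{stops} at the first $j$ for which $z_j$ is fast or $|\sigma_{z_j}(y^j)|=1$. At that point the bracket in \eqref{eqn:vote} has modulus at least $1$. Since $|\sigma|+(1-\sigma^2)t\ge\min\{1,t\}$ for $|\sigma|\le1$ and $t\ge0$, it follows that $|V_I(y^0)|\gtrsim1$ if the main chain stops at some $j<I$.

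Now let $|y'|\le2$ and $|\varphi(y)|\ge\varepsilon$. The points $y_\pm=y\pm\varepsilon\xi/(4M)$ are on the same side as $y$, and Step 2 applies to them. We claim that one of their main chains stops at some $j<I$. For a regular node this is clear, since every $z$ is fast. For a hyperbolic node put
\[
\Lambda(w)=w\cdot\xi-|w-(w\cdot\xi)\xi|.
\]
The difference $w$ of two orbits satisfies $|\dot w-(w\cdot\xi)\xi|\le\nu|w|$, by \eqref{eqn:types}. While $\Lambda(w)\ge0$ we have $|w|\le\sqrt2\,w\cdot\xi$, and so
\[
\tfrac d{dt}\Lambda(w)\ge w\cdot\xi-2\nu|w|\ge\tfrac12\Lambda(w)\quad\text{a.e.}
\]
If neither chain stops before $I$, their differences $w^j$ therefore satisfy
\[
\Lambda(w^0)=\frac\varepsilon{2M},\qquad\Lambda(w^{j+1})\ge n^{\nu/8}\Lambda(w^j)-4\eta\ge n^{\nu/9}\Lambda(w^j),\qquad j<I.
\]
Then $|w^I|\gtrsim n^{10/9}\varepsilon\gtrsim n^{1/9}$. This is impossible for large $n$, since both chains move by $o(1)$. The claim follows.

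For a suitable constant $C$, the realizable function
\[
G(y)=S\big(\tfrac12+C\,V_I(y_+)+C\,V_I(y_-)\big)\in[0,1]
\]
thus equals $\chi_{\{\varphi>0\}}(y)$ whenever $|y'|\le2$ and $|\varphi(y)|\ge\varepsilon$.

\medskip\noindent{\it Step 4. From signs to heights.}
Let $N=\lceil n^\nu\rceil$ and $\Delta_k=\max\{\varepsilon,n^{-k\nu/2}\}$. Define $h_0=0$ and
\[
h_{k+1}(y')=h_k(y')+\Delta_k\sum_{|j|\le N}\Big(G\big(y',h_k(y')+j\Delta_k\big)-\tfrac12\Big).
\]
At most two of the sampled points have $|\varphi|<\varepsilon$. Hence $|h_k-h|\le N\Delta_k$ implies $|h_{k+1}-h|\le3\Delta_k\le N\Delta_{k+1}$. Also $|h_0-h|\le2M\le N\Delta_0$. We take $\hat h=h_{k+1}$ with $k=\lceil3/\nu\rceil$, for which $\Delta_k=\varepsilon$. The updates are composed with each other, so the factor $N$ enters the width only once.
\end{proof}

\subsection{Controlling the divergence}

An accurate interface is not yet enough. A normal flux mismatch of size one, smeared over a layer of width $\varepsilon$, produces a divergence of norm $\varepsilon^{-1/2}$. We first make the approximate interface almost tangent to $\bv$, using cells with the parabolic scaling familiar from curvelets \cite{CD}. We then remove the remaining mismatch by a divergence-free field.

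\begin{Lemma}\label{lem:local}
There is a realizable field $\mathbf F$ with $\|\mathbf F-\chi_{\{\varphi>0\}}\bv\|_{\Hd(B(0,1))}^2\lesssim\varepsilon$.
\end{Lemma}

\begin{proof}
\noindent{\it Step 1. An almost tangent graph.}
For $z\in\Z^{d-1}$ with $|\sqrt\varepsilon z|\le\frac74$, write $\bv(\sqrt\varepsilon z,h(\sqrt\varepsilon z))=(b,b_d)$ with $b\in\R^{d-1}$. If $|b|\ge\sqrt\varepsilon$, let $T$ be the matrix whose columns are $\sqrt\varepsilon\,b$ and $\varepsilon$ times an orthonormal basis of $b^\perp$. Otherwise let $T$ be $\varepsilon$ times the identity. In both cases
\begin{equation}\label{eqn:T}
|T^{-1}|\le\varepsilon^{-1},\qquad|T^{-1}b|\le\varepsilon^{-1/2}.
\end{equation}
Storing $T=T_z$ and its inverse takes $\lesssim\varepsilon^{-(d-1)/2}\le\varepsilon^{-\theta}$ entries. For $|y'|\le\frac32$ define
\[
\tilde h(y')=\sum_z\beta(y'/\sqrt\varepsilon-z)g_z(y'),\qquad g_z(y')=\sum_{k\in\Z^{d-1}}\beta(T_z^{-1}y'-k)\,\hat h(T_zk).
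\]
For small $\varepsilon_0$, this evaluates $\hat h$ only in the ball of radius $2$. By Lemma \ref{lem:net}(iii), $\tilde h$ is realizable.

Fix $y'$, and a $z$ with $\beta(y'/\sqrt\varepsilon-z)\neq0$. Let $L$ be the affine function with $L(y')=h(y')$ whose gradient is $b_db/|b|^2$ if $|b|\ge\sqrt\varepsilon$, and zero otherwise. Since $|b_d|\le M|b|$, we have $|\nabla L|\le M$ and $|b\cdot\nabla L-b_d|\lesssim\sqrt\varepsilon$. Tangency gives $b\cdot\nabla h=b_d+O(\sqrt\varepsilon)$ a.e.\ within distance $C\sqrt\varepsilon$ of $y'$. Integrating along $b$ in the first case, and using the Lipschitz bound for the columns of length $\varepsilon$, we obtain $|h-L|\lesssim\varepsilon$ on $y'+T[-2,2]^{d-1}$.

Now $g_z-L=\sum_k\beta(T^{-1}\cdot-k)(\hat h-L)(Tk)$, and the coefficients that matter at $y'$ are $O(\varepsilon)$. By \eqref{eqn:T}, at $y'$ we have
\[
|g_z-h|\lesssim\varepsilon,\qquad|\nabla g_z|\lesssim1,\qquad|b\cdot\nabla g_z-b_d|\lesssim\sqrt\varepsilon .
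\]
The gradients of the outer splines are $O(\varepsilon^{-1/2})$ and sum to zero, so they contribute $O(\sqrt\varepsilon)$ to $\nabla\tilde h$. Therefore
\begin{equation}\label{eqn:htilde}
|\tilde h-h|\lesssim\varepsilon,\qquad|\nabla\tilde h|\lesssim1,\qquad|\bv(y',\tilde h)\cdot(\nabla\tilde h,-1)|\lesssim\sqrt\varepsilon .
\end{equation}

\noindent{\it Step 2. The corrected field.}
Since $|D^2\tilde h|\lesssim\varepsilon^{-2}$, the vector $\mathbf d(y')$ of difference quotients of $\tilde h$ with step $\varepsilon^3$ is realizable and satisfies $|\mathbf d-\nabla\tilde h|\lesssim\varepsilon$ for $|y'|\le1$. Let $\tilde\bv=\mathcal T_\rho\bv$ on $B(0,5M)$, with $\rho^{s-1}=\sqrt\varepsilon$. This takes $\lesssim\rho^{-d}\le\varepsilon^{-\theta}$ entries. By \eqref{eqn:taylor}, $|\tilde\bv-\bv|+|D(\tilde\bv-\bv)|\lesssim\sqrt\varepsilon$. Define
\[
\varrho(y')=\tilde\bv(y',\tilde h(y'))\cdot(\mathbf d(y'),-1),\qquad
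\mathbf F(y)=\big(\tilde\bv(y)+\varrho(y')\mathbf e_d\big)\,S\Big(\frac{\tilde h(y')-y_d}\varepsilon\Big).
\]
By \eqref{eqn:htilde}, $|\varrho|\lesssim\sqrt\varepsilon$. Since $\varrho\,\mathbf e_d$ is divergence free,
\[
\nabla\cdot\mathbf F=S\,\nabla\cdot\tilde\bv+\varepsilon^{-1}S'\,\big[\tilde\bv(y)\cdot(\nabla\tilde h,-1)-\varrho\big].
\]
Where $S'\ne0$ we have $|y_d-\tilde h|\le\varepsilon$, so the bracket is $O(\varepsilon)$. Thus $\mathbf F$ and $\nabla\cdot\mathbf F$ are bounded on the layer $\{|\varphi|\le C\varepsilon\}\cap B(0,1)$, which has measure $\lesssim\varepsilon$. Outside this layer, $S=\chi_{\{\varphi>0\}}$ and $S'=0$, and the errors in the field and in its divergence are $O(\sqrt\varepsilon)$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:upper} and \ref{thm:distance}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $H=n^{-\theta/d}$, so that $H^{s-1}\le n^{-1/2}$. For each terminal node we define a field $\bq_Q$ and estimate
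\[
e_Q=\|\beta_Q(\bq_Q-\chi\bJ)\|^2_{\Hd(\Omega)}.
\]
If $Q$ is far, then $\chi$ has a constant value $\chi_Q$ on $\supp\beta_Q$, and we take $\bq_Q=\chi_Q\mathcal T_{\min\{\ell,H\}}\bJ$. By \eqref{eqn:taylor}, $e_Q\lesssim\ell^d/n$. By Lemma \ref{lem:count}, these nodes need $\lesssim\sum_Q(1+(\ell_Q/H)^d)\lesssim n^\theta\log^2n$ entries.

If $Q$ is negligible, we take $\bq_Q=0$. Then $e_Q\lesssim\ell^d\mu_Q^2\le\ell^{d-1}/n$.

If $Q$ is regular or hyperbolic, we take $\bq_Q(x)=\ell\tilde\mu\,O^\top\mathbf F(y)$. Since $|\nabla\beta_Q|\lesssim1/\ell$, Lemma \ref{lem:local} gives $e_Q\lesssim\ell^d\mu_Q^2\varepsilon\lesssim\ell^{d-1}/n$.

Within one level the supports have bounded overlap and there are $\lesssim\ell^{1-d}$ near nodes, so $\sum e_Q\lesssim1/n$. By \eqref{eqn:pou} and summation over the levels, the field
\[
\bq=\mathcal T_H(a_2\nabla u_2)+\sum_{Q\text{ terminal}}w_Q\beta_Q\bq_Q
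\]
satisfies $\|\bp-\bq\|_{\Hd(\Omega)}\lesssim n^{-1/2}\log n$. For each level and each type of node, the corresponding part of the sum is realizable by Lemma \ref{lem:net}(ii) and (iii), with the weights of all other nodes set to zero. Hence $\bq$ is realizable. Lemma \ref{lem:net}(iv) yields a tanh network with the same error bound, bounded depth, parameters at most $n^C$, and width at most $Cn^{\theta/2+O(\nu)}$.

Choose $n$ so that this last bound equals $W$. The error is then $\lesssim W^{-1/(\theta+O(\nu))}\log W$. The theorem follows, since $\nu$ can be taken arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:distance}]
Now take $\theta=1/\kappa_*=\max\{\frac d{2(s-1)},\frac{d-1}s\}$ and $H=n^{-\theta/d}$. Repeat the refinement of Section \ref{subsec:partition}, but call a node terminal if it is far or if $\ell\le n^{-1/s}$. This gives \eqref{eqn:pou} with $\lesssim n^{(d-1)/s}\le n^\theta$ nodes. Let $\ell_*\asymp n^{-1/s}$ be the finest scale. The field
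\[
\tilde\bJ=\sum_{Q\text{ terminal}}w_Q\beta_Q\,\mathcal T_{\min\{\ell_Q,H\}}\bJ
\]
is realizable, and $|\tilde\bJ-\bJ|+|D(\tilde\bJ-\bJ)|\lesssim n^{-1/2}\log n$ in $\Omega$. Within distance $\ell_*/3$ of $\Gamma$ only the finest level contributes, so $|\tilde\bJ-\bJ|\lesssim1/n$ there.

Take $\alpha=1$. Then $\frac12-t=\frac12\tanh(\phi/2)$, and
\[
\bq=\mathcal T_H(a_2\nabla u_2)+S\big(n(\tfrac12-t)\big)\tilde\bJ
\]
is a realizable function of $(x,t)$. The factor $S$ equals $\chi$ outside the layer $\{0\le\phi\le C/n\}$. This layer has measure $\lesssim1/n$ in $\Omega$ and lies within $\ell_*/3$ of $\Gamma$. Lemma \ref{lem:flow}, applied to $\pm\bJ$, gives $|\bJ\cdot\nabla\phi|\lesssim|\phi|$ a.e.\ in the layer. Hence $n|\tilde\bJ\cdot\nabla t|\lesssim1$ there, so $\nabla\cdot\bq$ is bounded. It follows that $\|\bp-\bq\|_{\Hd(\Omega)}\lesssim n^{-1/2}\log n$. We conclude as before, applying Lemma \ref{lem:net}(iv) on $\Omega\times(0,1)$ and using $|\nabla t|\le\frac14$.
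\end{proof}

\section{Conclusions}

For $d\ge3$, uniformly Lipschitz interfaces and piecewise $C^{3/2+r}$ solutions with $r>\frac12$, the optimal exponent for approximating the flux by tanh networks of bounded depth with polynomially bounded parameters is $\min\{\frac{2r-1}d,\frac1{d-2}\}$. For the H-IDRM, this shows that the benefit of the level-set input depends on the choice of $\phi$. A $C^1$ bound and nondegeneracy give no gain in the worst-case exponent. The signed distance gives a gain for $r>\frac{d-1}{d-2}$, because its level sets near $\Gamma$ are almost tangent to the flux jump. These results concern approximation only, and not training or sampling. We have not settled the case $d=2$, the Sobolev class in the range left by Remark \ref{rem:sobolev}, or the optimality of $\kappa_*$ for $r>\frac{3d-2}{2d-4}$.

\appendix

\section{Proof of Lemma \ref{lem:net}}\label{app}

The constructions are variants of known ones. See \cite{SYZ,DDFHP} for storing $m^2$ values in width $O(m)$, and \cite{GR,DLM} for the passage to smooth activations.

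\medskip\noindent{\it Step 1. Arithmetic.}
We have $z^2=z_+^2+(-z)_+^2$, $4z=(z+1)^2-(z-1)^2$ and $4yz=(y+z)^2-(y-z)^2$. Thus identities and products are represented exactly, on the whole space, by networks of fixed size. The univariate spline $\beta$ is a linear combination of shifts of $z\cdot z_+^2$. This proves (i).

\medskip\noindent{\it Step 2. Tables.}
A linear map with coefficients at most $n^C$ sends the integer points of the box injectively into $\Z$. So let $e=1$. Add keys with value zero until there are $m^2$ keys, and list them in increasing order in $m$ blocks $k_{i1}<\dots<k_{im}$. Let $v_{il}$ be their values. On the integers, $\Delta(z)=S(z+1)-S(z)$ is the indicator of $\{0\}$, and $\sigma_i(z)=S(z-k_{i1}+1)-S(z-k_{im})$ is the indicator of $[k_{i1},k_{im}]$. Hence the table is given by
\[
z\mapsto\sum_{l=1}^m\Big(\sum_{i=1}^m\sigma_i(z)v_{il}\Big)\,\Delta\Big(z-\sum_{i=1}^m\sigma_i(z)k_{il}\Big),
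\]
which is a network of width $O(m)$ and bounded depth. This proves (ii).

\medskip\noindent{\it Step 3. Spline sums.}
Let $m=\lceil n^{\theta/2}\rceil$. We claim that for each fixed $j$ there are $2^j$ pairs $(\omega,\zeta)$ of realizable functions on $[-m^j,m^j]$ with two properties: the functions $\omega$ sum to one, and $\zeta(y)$ is an integer within $1$ of $y$ whenever $\omega(y)\ne0$.

For $j=1$, let $k$ run through the integers of one parity in $[-m-1,m+1]$, the least of which is $k_0$. Put
\[
\omega(y)=\sum_k\big[S(2(y-k)+\tfrac32)-S(2(y-k)-\tfrac12)\big],\qquad\zeta(y)=k_0+2\sum_kS(2(y-k)-\tfrac32).
\]
The term of $\omega$ with index $k$ is supported in $|y-k|\le\frac34$, where $\zeta=k$. The sum of $\omega$ over the two parities telescopes to one. If $(\omega,\zeta)$ is a pair for $j$ and $(\omega_1,\zeta_1)$ is a pair for $1$, then
\[
\Big(\omega(y/m)\,\omega_1\big(y-m\zeta(y/m)\big),\ \ m\zeta(y/m)+\zeta_1\big(y-m\zeta(y/m)\big)\Big)
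\]
is a pair for $j+1$. This proves the claim. Taking tensor products gives boundedly many such pairs on $[-n^C,n^C]^e$. With $Y=Y(x)$, we then have
\[
\sum_z\beta(Y-z)F(x,z)=\sum_{(\omega,\zeta)}\ \sum_{i\in\{-3,\dots,3\}^e}\omega(Y)\,\beta(Y-\zeta(Y)-i)\,F(x,\zeta(Y)+i),
\]
which proves (iii).

\medskip\noindent{\it Step 4. Passage to tanh.}
The function $\frac12z^2(1+\tanh Rz)$ differs from $z_+^2$ by $O(1/R)$ on $\R$, together with its derivative. On $[-n^C,n^C]$, the functions $z$ and $z^2$ are approximated, with their derivatives, to any accuracy $n^{-C'}$ by difference quotients of $\tanh$. These use boundedly many neurons, with parameters polynomial in $n$ \cite[Lemma 3.2]{DLM}. By Step 1, the same holds for products, and hence for $z_+^2$. Replace each neuron by such a subnetwork. The depth is bounded, the values and gradients of all neurons are at most $n^C$, and $z_+^2$ has a Lipschitz derivative. So the errors in values and gradients are amplified by at most a fixed power of $n$. Taking $C'$ large proves (iv). \qed

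\end{document}
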